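# A Linearized Atom in Front of a Mirror Has Sharp Floors in Time, Bandwidth and Shots

Claude

*Autonomous unpublished manuscript*

## Abstract

Ehlers et al. proved that an atom before a mirror is a universal reservoir in its linear-transducer limit, and asked whether the resources of their construction can be lowered to an information-theoretic floor. We find the floors for their finite-mode Gaussian model, read out in one measurement window. With total damping rate $\kappa$, period $T$ and inputs in $[-1,1]$, the optimal worst-case error in recalling a past input is exactly $\min\{1,1/(e^{\kappa T}-1)\}$. This infimum is over all mode numbers, spectra and readouts, and it is the same at every lag. Next, let one device with fixed time bins compute every degree-$N$ monomial in $M$ inputs from single-bin homodyne moments of order at most $N$. At fixed $N\ge2$ and fixed pulse energy it needs $\Omega(M^{N^2})$ shots, and exponentially many unless its time–bandwidth product is $\Omega(M^N)$. An explicit frequency comb attains both exponents, together with the error floor to leading order. The earlier construction used a period of order $M\ln M$, with bandwidth and shots exponential in $M$.

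## 1 Introduction

Once a reservoir is known to be universal, how cheaply can it be run? Linear dynamics followed by a polynomial readout approximates every fading-memory map [2], and classes of Gaussian optical reservoirs are universal too [3]. Ehlers et al. [1] gave a constructive theorem for one atom and one mirror, with the atom acting as a linear transducer. For memory depth $M$ and accuracy $\epsilon$, their readout period is $O(M\ln M+\ln\epsilon^{-1})$ damping times. Their spectrum has exponentially graded separations, which cost exponential bandwidth and exponentially many shots. They leave open how far these costs can be reduced.

Existing bounds address other questions. François, Orvieto and Bach [4] bound the recall error of a linear recurrence in terms of its dimension, and their bound vanishes once the dimension exceeds the lag. Churilov [5] proves a sharp Bode–Fano floor for the reflection of a passive memory. On the statistical side there are sum rules for linear memory [6] and a finite-shot theory of expressive capacity [7]. Soh [8] obtains polynomial shot cost in a different machine, a phase-encoded squeezer.

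Here we answer the question for the model of Ref. [1] with matching lower and upper bounds. The term $M\ln M$ can be removed, while the term $\ln\epsilon^{-1}$ is necessary and has coefficient exactly one. In particular, adding modes cannot make the device universal at a fixed clock rate. The exponential bandwidth and shot costs can be made polynomial at each fixed degree, and we determine both exponents.

Several of the tools are classical. Volume balance underlies data-rate theorems in control [9], and a determinant of at least $1/2$ is known to force overlaps in two-map self-affine sets [10]. Nodes evenly spaced on a circle appear in cycle reservoirs [11] and in Ref. [1]. Our comb uses the standard power-sum extension of the Erdős–Turán Sidon set [12]. The use of such sets to separate intermodulation products goes back to Babcock [13].

## 2 Results

### 2.1 Mode-space model and its resources

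An input history is $u=(u_1,u_2,\dots)\in\mathcal K=[-1,1]^{\mathbb N}$, with $u_1$ the most recent symbol. A *target* is a real function on $\mathcal K$ that is continuous in the product topology. It has *depth* $M$ if it depends only on $u_1,\dots,u_M$. Errors are measured in the supremum norm unless stated otherwise.

Fix rates $\gamma,\gamma_g>0$. A *device* has finitely many modes $K$ and the generator of Ref. [1],
$$\Gamma=i\,\mathrm{diag}(\delta_1,\dots,\delta_K)+\mathsf E,\qquad \mathsf E=\tfrac\gamma2vv^*+\tfrac{\gamma_g}2\alpha\alpha^* .$$
The detunings $\delta_k$ are real and distinct, and the bandwidth is $B=\max_k|\delta_k|$. The coupler is $v_k=K^{-1/2}$. The unit vector $\alpha_k\propto\cos((\delta_k\tau-\phi)/2)$ is the standing-wave profile, with delay $\tau$ and round-trip phase $\phi$. We treat the detunings, $\tau$ and $\phi$ as independent design parameters.

Every eigenvalue $\lambda_k$ of $\Gamma$ has positive real part. Indeed, an undamped eigenvector would be annihilated by $\mathsf E$, so it would be a coordinate vector orthogonal to $v$, which is impossible.

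Each period $T=T_{\rm on}+T_{\rm off}$ consists of a pulse and a measurement window. At the start of the window the state is coherent, with amplitude
$$\zeta(u)=\sum_{m\ge1}u_mA^{m-1}b,\qquad A=e^{-\Gamma T},\qquad b=-i\eta\int_0^{T_{\rm on}}e^{-\Gamma t}\alpha\,dt. \tag{1}$$
The drive strength $\eta>0$ sets $\mathfrak n=\|b\|^2$, the mean photon number left by one unit pulse. After a triangular change of weights, the output of Ref. [1] is
$$\hat y(u)=\sum_{n}\int_0^{T_{\rm off}}W_n(t)\,q(t)^n\,dt,\qquad q(t)=\mathrm{Re}[v^*e^{-\Gamma t}\zeta(u)], \tag{2}$$
where the sum is finite.

To count shots we use the measurement model of Ref. [1], Sec. S.7. The homodyne current is integrated over $J$ consecutive bins of width $h$, with $Jh\le T_{\rm off}$. One shot gives independent Gaussian outcomes $I_0,\dots,I_{J-1}$ with unit variance and means
$$s_j(u)=2\sqrt{\gamma/h}\int_{jh}^{(j+1)h}q(t)\,dt .$$
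A *moment readout* is a statistic $Y=\sum_j f_j(I_j)$ with real polynomials $f_j$. Its *order* is their largest degree. Its output is $\hat y(u)=\mathbb E_uY$, and its *cost* is $V=\sup_u\mathrm{Var}_uY$. Averaging $Y$ to standard deviation $\sigma$ on every input takes $V/\sigma^2$ shots.

Throughout we write
$$\kappa=\gamma+\gamma_g,\qquad\Lambda=\kappa T,\qquad\nu=\frac1{e^\Lambda-1}.$$

### 2.2 The exact floor on readout time

Let $\mathcal E_T(y)$ be the infimum of $\|y-\hat y\|_\infty$ over all devices of period $T$ and all outputs (2). Let $\omega_y(d)$ be the largest change in $y$ when every input moves by at most $d$. Let $\omega_{y,M}(d)$ be the largest change when only $u_M$ does so. We write $\mathrm{Lip}(y)=\sup_{d>0}\omega_y(d)/d$.

**Theorem 1 (Exact time floor).**

**(a)** If $y$ has depth $M$, then for every device of period $T$ and every function $F$,
$$\|y-F\circ\zeta\|_\infty\ge\tfrac12\,\omega_{y,M}(2\nu).$$

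**(b)** Every target satisfies $\mathcal E_T(y)\le\tfrac12\,\omega_y(2\nu)$. If $y$ has depth $M$, this remains true when the infimum is restricted to any one mode number $K\ge M/2$.

In particular, for every lag $m$,
$$\mathcal E_T(u_m)=\min\Big\{1,\ \frac1{e^{(\gamma+\gamma_g)T}-1}\Big\}. \tag{3}$$

Part (a) allows any function of the state, so it covers every measurement made in the window, with unlimited shots. For $\kappa T\le\ln2$, no device recalls even the latest input better, in the worst case, than the constant zero.

For $\epsilon<1$, the infimal period at which every 1-Lipschitz target can be computed to accuracy $\epsilon$ is exactly $\kappa^{-1}\ln(1+1/\epsilon)$. The same law holds for each individual nonconstant Lipschitz target of finite depth, up to an additive constant. To see this, take $M$ to be the deepest lag on which $y$ depends. Subadditivity gives $\omega_{y,M}(d)\ge d\,\omega_{y,M}(2)/4$ for $d\le2$, so the optimal period satisfies $\kappa T=\ln\epsilon^{-1}+O_y(1)$ as $\epsilon\to0$.

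Ref. [1] shows that added modes enlarge a span of kernels, but does not claim a separation in achievable accuracy. Part (b) and a dimension count give one.

**Corollary 1 (Mode floor).** With $K$ fixed and all other parameters free, every target of depth $M$ can be approximated to every accuracy if and only if $2K\ge M$. If $2K<M$, the target $\sum_{m\le M}u_m^2$ always has error at least $1/2$.

### 2.3 Floors on shots and bandwidth

In reservoir computing the device and its features are fixed, and only the weights depend on the task. We therefore ask one device to serve all the monomials $u^S=\prod_{m\in S}u_m$ with $S\subset\{1,\dots,M\}$ and $|S|=N$.

**Theorem 2 (Shot and bandwidth floors).** Let $N\ge2$ and $D=\binom MN\ge12N$. Fix a device and its bins. Suppose that each of the $D$ monomials has a moment readout with error at most $1/2$ and cost at most $V$.

**(a)** If the readouts have order at most $N$, or if they have any order and $\mathfrak n\le1/16$, then
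$$V\ge\frac13\Big(\frac{D}{192N\mathfrak n}\Big)^N .$$

**(b)** If the readouts have order at most $N$ and $N\|\Gamma\|T\le D/30$, then
$$V\ge\frac{2^{D/2}}{64\,\gamma T\,(8\mathfrak n)^N}.$$

**(c)** If $\mathfrak n\le1/16$, then for readouts of any order
$$\big\lceil2e\|\Gamma\|T\big\rceil\ge\frac D{4L^2},\qquad L=\lceil\log_2(2+V+\gamma TMV)\rceil .$$

Since $B\le\|\Gamma\|\le B+\kappa/2$, parts (b) and (c) constrain the time–bandwidth product. Part (a) holds at every bandwidth, period and mode number.

### 2.4 One comb attains the floors

Below, $C_N$ denotes a constant that depends only on $N$.

**Theorem 3 (Construction with polynomial resources).** Let $N\ge2$, $\Lambda\ge1$ and $0<\mathfrak n\le1$. Choose integers $K\ge M\max\{N,\Lambda\}$ and $Q\ge20N\Lambda$. There is an explicit $K$-mode device with period $T$, pulse photon number $\mathfrak n$, fixed bins and
$$BT\le C_NQK^N$$
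that has the following property. Every polynomial $y(u_1,\dots,u_M)$ of degree $n\in\{1,\dots,N\}$ with $\|y\|_\infty\le1$ has a moment readout of order at most $n$ such that
$$\|y-\hat y\|_\infty\le\mathrm{Lip}(y)\,\nu+C_N\Big(\nu^2+\frac{\Lambda^2}Q\Big),\qquad V\le C_N\,(QK^N)^{n-1}\Big(\frac K{\gamma T\mathfrak n}\Big)^n .$$
The error bound also holds for an output of the form (2).

Fix $N$ and the rates, and then fix $\Lambda$ and $Q$ large enough that the error is below $1/2$. As $M$ grows, Theorem 3 gives $K=O(M)$, $B=O(M^N)$ and $V=O((M^N/\mathfrak n)^N)$. This matches Theorem 2 in both $M$ and $\mathfrak n$. The leading error term matches Eq. (3).

The exponent $N^2$ comes from taking powers within each bin before averaging. If arbitrary processing is allowed, the floor is lower, and the same comb reaches it.

**Corollary 2 (Unrestricted processing).** Let $M\ge N\ge2$, $0<\epsilon\le1/2$ and $0<\mathfrak n\le1$. Suppose that one device estimates each $u^S$ with root-mean-square error at most $\epsilon$ on every input, using any measurement of the light leaving the readout port in $R$ repetitions of the window. Then $R\ge M/(64\mathfrak n\epsilon^2)$. For a suitable device, homodyne detection with $R\le C_N(\kappa/\gamma)M/(\mathfrak n\epsilon^2)$ suffices.

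## 3 Discussion

The table compares the construction of Ref. [1] with the optimum. The last two rows concern order-$N$ moment readouts at fixed $N$, rates, accuracy and pulse energy $\mathfrak n\le1$. Their optimum is taken at a fixed, sufficiently long period.

| Resource | Construction of Ref. [1] | Optimum |
|---|---|---|
| $\kappa T$ | $O(M\ln M+\ln\epsilon^{-1})$ | $\ln(1+1/\epsilon)$ for 1-Lipschitz targets |
| Modes | $M$ | $\lceil M/2\rceil$ |
| Bandwidth | exponential in $M$ | $\Theta(M^N)$, given polynomially many shots |
| Shots | exponential in $M$ | $\Theta(M^{N^2})$ |

For the Gaussian model, the number of modes determines how far back the device can see, and the period determines how accurately. The gap between Theorem 2 and Corollary 2 shows that single-bin moments are an expensive way to obtain nonlinearity. Quadratic targets already cost $M^4$ shots, against $M$ when linear estimates are averaged first and multiplied afterwards.

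These theorems concern the finite-mode Gaussian generator. They do not cover the saturable atom, a true continuum of modes, or a readout that stores earlier windows. The constructions use a designed spectrum and a short delay, and Theorem 3 uses short pulses. As with the designed point of Ref. [1], we do not claim that adiabatic elimination of a physical atom is accurate at these settings. The constants $C_N$ are not optimized, and a squared logarithm remains between the bandwidth bounds for readouts of unlimited order.

## 4 Methods

### 4.1 Logic of the proofs

In one period the set of reachable states shrinks in volume by a factor of at most $e^{\Lambda}$, whatever the mode number. The new input must restore exactly the lost volume. This forces two histories with different latest symbols to reach the same state, which gives the time floor.

For the shot floor, about $M^N$ independent monomials require about $M^N$ informative bins. These bins share the energy of one pulse, so most of them receive $O(\mathfrak n/M^N)$ photons. An order-$N$ moment pays the $N$-th power of this dilution.

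For the construction, the comb gives a separate frequency to each product of mode amplitudes that contains no mode together with its conjugate. Ref. [1] resolves the remaining products through exponentially small differences in decay rate. In Theorem 3 we instead remove them from the target, at the price of an error $O(\nu^2)$.

### 4.2 Standard inequalities used

If $X$ is a real linear combination of independent uniform signs, Khintchine's inequality for even moments gives
$$\mathbb EX^{2n}\le(2n-1)!!\,(\mathbb EX^2)^n\le n!\,(2\,\mathbb EX^2)^n. \tag{4}$$

Let $f_1,f_2,\dots$ be finitely many reals whose pairwise distances modulo one are at least $d$. Montgomery and Vaughan [14] proved
$$\Big|\sum_{l\ne l'}\frac{a_l\bar a_{l'}}{\sin\pi(f_l-f_{l'})}\Big|\le d^{-1}\sum_l|a_l|^2 .$$
Summing the geometric series in $j$ then gives
$$\sum_{j=0}^{J-1}\Big|\sum_la_le^{2\pi if_lj}\Big|^2\ge(J-d^{-1})\sum_l|a_l|^2. \tag{5}$$

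Finally, the monic Hermite polynomials satisfy $\mathbb E_u\mathrm{He}_n(I_j)=s_j^n$. Every moment readout can be written as $Y=w_0+\sum_{j}\sum_{n\ge1}w_{jn}\mathrm{He}_n(I_j)$. Orthogonality at the input $u=0$ gives
$$\hat y=w_0+\sum_{j,n}w_{jn}s_j^n,\qquad V\ge\mathrm{Var}_0Y=\sum_{j,n}n!\,w_{jn}^2. \tag{6}$$

# Supplementary Information

## S.1 Proof of the Time Floor

**Lemma 1 (An invisible history).** For every device there is $w\in\mathcal K$ with $\nu b+\sum_{m\ge1}w_mA^mb=0$.

*Proof.* Regard $A$ as a real linear map on $\mathbb R^{2K}$. Since $\mathrm{Re\,tr}\,\Gamma=\kappa/2$, its determinant is $|e^{-T\,\mathrm{tr}\,\Gamma}|^2=e^{-\Lambda}$. Let $X$ be the real span of $b,Ab,A^2b,\dots$. This subspace is invariant, and all eigenvalues of $A$ have modulus below one. Hence $|\det A|_X|\ge e^{-\Lambda}$.

The reachable set $\mathcal R=\zeta(\mathcal K)$ is compact, convex and symmetric, and it has nonempty interior in $X$. By Eq. (1),
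$$\mathcal R=A\mathcal R+[-b,b].$$
Let $t_*=\max\{t:tb\in A\mathcal R\}$, which is positive. If $x$ and $x+2tb$ lie in $A\mathcal R$, then so does $tb$, by symmetry and convexity. Every chord of $A\mathcal R$ parallel to $b$ therefore has length at most $2t_*\|b\|$.

Adding the segment $[-b,b]$ lengthens each such chord by $2\|b\|$, which multiplies its length by at least $1+1/t_*$. By Fubini's theorem in $X$,
$$\mathrm{vol}\,\mathcal R\ge(1+1/t_*)\,\mathrm{vol}(A\mathcal R)\ge(1+1/t_*)\,e^{-\Lambda}\,\mathrm{vol}\,\mathcal R .$$
Thus $t_*\ge\nu$, and so $-\nu b\in A\mathcal R$. ∎

**Proof of Theorem 1(a).** Take $u,u'\in[-1,1]^M$ that differ only in the last coordinate, with $u_M-u'_M=2t$ and $|t|\le\nu$. Extend them by
$$u_{M+m}=(t/\nu)w_m,\qquad u'_{M+m}=-(t/\nu)w_m .$$
Both histories lie in $\mathcal K$, and
$$\zeta(u)-\zeta(u')=\frac{2t}\nu A^{M-1}\Big(\nu b+\sum_mw_mA^mb\Big)=0 .$$
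So $F\circ\zeta$ errs by at least $|y(u)-y(u')|/2$ on one of them. Taking the supremum over such pairs proves the claim. ∎

**Remark (Random inputs).** The exponent is the same in mean square. Let the inputs be independent and uniform on $[-1,1]$. Then $\zeta$ has a bounded, compactly supported density on $X$, so its differential entropy is finite. Also $\zeta=u_1b+A\zeta'$, where $\zeta'$ has the law of $\zeta$ and is independent of $u_1$. Hence the mutual information is $I(u_1;\zeta)=-\ln|\det A|_X|\le\Lambda$. By data processing, $I(u_m;\zeta)\le\Lambda$ for every $m$. The Gaussian maximum-entropy bound then shows that every estimate of $u_m$ has mean-square error at least $2e^{-2\Lambda}/(\pi e)$.

## S.2 Proof of the Shot and Bandwidth Floors

In this section $u_1,\dots,u_M$ are independent uniform signs, and all older inputs are zero. Since $\frac d{dt}\|e^{-\Gamma t}x\|^2\le-\gamma|v^*e^{-\Gamma t}x|^2$, we have $\|e^{-\Gamma t}\|\le1$ and
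$$\gamma\int_0^\infty|v^*e^{-\Gamma t}x|^2dt\le\|x\|^2. \tag{7}$$
The coefficient of $u_m$ in $s_j$ is an integral over bin $j$ shifted by $(m-1)T$, and these intervals are disjoint. Cauchy–Schwarz and Eq. (7) give
$$\sum_je_j\le4\mathfrak n,\qquad e_j:=\mathbb Es_j^2. \tag{8}$$

Let $\Phi(u)$ be the vector with entries $\Phi_{jn}=s_j^n/\sqrt{n!}$, where $n$ runs from $N$ to the largest order used. By Eq. (4), $\mathbb E\Phi_{jn}^2\le(2e_j)^n$.

**Lemma 2 (Dimension against cost).** Under the hypotheses of Theorem 2, suppose that a subspace $\mathcal V$ of dimension at most $d$ satisfies $\mathbb E\,\mathrm{dist}(\Phi,\mathcal V)^2\le\rho$. Then
$$D/2\le d+\sqrt{DV\rho}.$$
In particular, $d\le D/4$ implies $V\ge D/(16\rho)$.

*Proof.* Split $\Phi=\Phi'+\Phi''$ along $\mathcal V$ and $\mathcal V^\perp$. By Eq. (6), the output for $u^S$ is $\hat y_S=g_S+\mathbf w_S\cdot\Phi$, where $\deg g_S<N$ and $\|\mathbf w_S\|^2\le V$.

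In $L^2(\{\pm1\}^M)$, consider the span of the polynomials of degree below $N$ and the coordinates of $\Phi'$ in a basis of $\mathcal V$. Let $\Pi$ project onto its orthogonal complement. The $u^S$ are orthonormal and orthogonal to all polynomials of degree below $N$. Hence $\sum_S\|\Pi u^S\|^2\ge D-d$.

The error bound gives $\langle\Pi u^S,\hat y_S\rangle\ge\|\Pi u^S\|^2-1/2$. Summing over $S$, we obtain
$$\frac D2-d\le\sum_S\sum_iw_{S,i}\langle u^S,\Pi\Phi''_i\rangle\le\sqrt{DV}\sqrt\rho ,$$
where the last step uses the inequalities of Cauchy–Schwarz and Bessel. ∎

**Proof of Theorem 2(a).** Relabel the bins as $1,2,\dots$ in decreasing order of $e_j$. Then $2e_j\le8\mathfrak n/j$ by Eq. (8). Put $J_0=\lfloor D/(12N)\rfloor$, so that $J_0\ge D/(24N)$.

Suppose first that $\mathfrak n\le1/16$, so $2e_j\le1/2$. For $j\le J_0$ let $\ell_j=\lceil N\log_2(J_0/j)\rceil$. Let $\mathcal V$ be spanned by the coordinates $(j,n)$ with $j\le J_0$ and $N\le n<N+\ell_j$. Its dimension is at most
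$$J_0+N\log_2(J_0^{J_0}/J_0!)\le3NJ_0\le D/4 .$$
For each $j\le J_0$, the omitted coordinates have total mean square at most
$$2(8\mathfrak n/j)^N2^{-\ell_j}\le2(8\mathfrak n/J_0)^N .$$
The bins $j>J_0$ together contribute at most $2\sum_{j>J_0}(2e_j)^N\le2(8\mathfrak n/J_0)^{N-1}\cdot8\mathfrak n$. We may therefore take $\rho=4J_0(8\mathfrak n/J_0)^N$.

If instead the order is at most $N$, let $\mathcal V$ be spanned by the coordinates $(j,N)$ with $j\le J_0$. The same $\rho$ then works for every $\mathfrak n$. In both cases Lemma 2 gives
$$V\ge\frac D{64J_0}\Big(\frac{J_0}{8\mathfrak n}\Big)^N\ge\frac13\Big(\frac D{192N\mathfrak n}\Big)^N. \qquad∎$$

**Proof of Theorem 2(b) and (c).** Return to time order and put $s(t)=2\sqrt{\gamma/h}\int_t^{t+h}q$, so that $s_j=s(jh)$. Differentiating $l$ times replaces $b$ by $(-\Gamma)^lb$. Equation (7) and $\|e^{-\Gamma t}\|\le1$ therefore give
$$\mathbb E\,s^{(l)}(t)^2\le\sigma^2\|\Gamma\|^{2l},\qquad\sigma^2=4\mathfrak n\min\{1,\gamma hM\}.$$

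The $P$-th derivative of $s^n$ is a sum of $n^P$ products, each of $n$ derivatives of total order $P$. By Hölder's inequality and Eq. (4), the $P$-th derivative of $s^n/\sqrt{n!}$ has $L^2$ norm at most $(2\sigma^2)^{n/2}(n\|\Gamma\|)^P$.

If $P\ge2en\|\Gamma\|T$, then $(n\|\Gamma\|T)^P/P!\le2^{-P}$. Apply Taylor's formula at $t=0$ and sum the squared remainders over the at most $T/h$ bins. The block $(\Phi_{jn})_j$ then has mean-square distance at most
$$\gamma TM\,(8\mathfrak n)^n\,4^{-P} \tag{9}$$
from the space of polynomials in $j$ of degree below $P$.

For (b), take $d=P=\lfloor D/4\rfloor$. Since $D\ge24$, we have $P\ge5D/24\ge2eN\|\Gamma\|T$. Lemma 2, Eq. (9) and $D\ge M$ give the claim.

For (c), take $P=L\lceil2e\|\Gamma\|T\rceil$ and use Eq. (9) on every block with $n\le L$. These blocks use dimension $d\le LP$. The blocks with $n>L$ have total mean square at most $\sum_{n>L}(8\mathfrak n)^n\le2^{-L}$. So we may take $\rho=(1+\gamma TM)2^{-L}\le1/V$. Lemma 2 gives $LP\ge D/2-\sqrt D\ge D/4$. ∎

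## S.3 The Designed Operating Point

We use signed indices $k\in\{\pm1,\dots,\pm K\}$. Changing the sign of an index conjugates the complex quantities $\lambda_k,\xi_k,Z_k,z_k,c_k$ and negates the real quantities $\delta_k,\theta_k,a_k$. Sums over $k$ run over all $2K$ indices unless restricted.

A *word* is a sequence $\mathbf k=(k_1,\dots,k_n)$ of signed indices. Its *net content* lists, for each $k>0$, the number of occurrences of $k$ minus the number of occurrences of $-k$. A word is *reduced* if it contains no pair $k,-k$.

For $k>0$, define the ideal nodes and amplitudes
$$\xi_k=re^{-i\theta_k},\qquad r=e^{-\Lambda/(2K)},\qquad\theta_k=\frac{\pi(2k-1)}{2K},\qquad Z_k(u)=\sum_{m\ge1}u_m\xi_k^{m-1}.$$
For $z\in\mathbb C^K$ and any integer $m$, let $\tilde u_m(z)=\frac1{2K}\sum_k\xi_k^{1-m}z_k$. This number is real.

**Lemma 3 (Inversion).** Set $u_m=0$ for $m\le0$. Then $|\tilde u_m(Z(u))-u_m|\le\nu$ for $-2K<m\le2K$. Moreover $\sum_k|Z_k|\le(2K)^{3/2}(1+\nu)$.

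*Proof.* The $2K$ nodes are the roots of $\xi^{2K}=-e^{-\Lambda}$. Summing their powers gives
$$\tilde u_m(Z)=\sum_{l\ge0}(-e^{-\Lambda})^lu_{m+2Kl},$$
which proves the first claim. Parseval's identity gives $\sum_k|Z_k|^2=2K\sum_{m=1}^{2K}r^{2m-2}\tilde u_m(Z)^2$. The second claim follows by Cauchy–Schwarz. ∎

Given $N\ge2$, take a prime $p>\max\{K,N\}$ and put $\beta=2Np$. For a positive integer $Q$, the comb is
$$a_k=\sum_{l=0}^N(k^l\bmod p)\,\beta^{N-l},\qquad\delta_kT=2\pi Qa_k+\theta_k\qquad(1\le k\le K). \tag{10}$$
Here $a_k$ equals $\beta^N+k\beta^{N-1}$ plus a defect in $[0,\beta^{N-1}/(2N)]$. So the comb is equidistant up to a fraction $1/(2N)$ of its spacing. Its bandwidth $B$ and smallest gap $\Delta$ satisfy
$$BT\le4\pi Q\beta^N,\qquad\Delta T\ge QK^{N-1}. \tag{11}$$

**Lemma 4 (Distinct sums).** Two words of the same length $n\le N$ with equal sums $\sum_ia_{k_i}$ have equal net content.

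*Proof.* Move the negative terms across the equation. This gives two multisets of positive indices, of total size $2n$, with equal sums of $a_k$. Every digit sum is below $2Np=\beta$, so no carries occur.

The leading digit shows that both multisets have size $n$. The other digits show that their first $N$ power sums agree modulo $p$. Since $p>N$, Newton's identities show that the multisets are the roots of the same monic polynomial over $\mathbb F_p$. Since $p>K$, they are equal, and this is the claim. ∎

The next lemma sharpens the Schur-complement estimate of Ref. [1] by a factor $1/K$ for nearly flat profiles. This factor is needed in our proof of the exponent of $M$.

**Lemma 5 (Spectral localization).** Suppose that $1/2\le K\alpha_k^2\le2$ for all $k>0$ and that $\Delta\ge20\kappa$. Then the eigenvalues of $\Gamma$ are simple and satisfy
$$|\lambda_k-i\delta_k-\mathsf E_{kk}|\le\frac{2\kappa^2}{K\Delta}.$$
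Moreover $v^*e^{-\Gamma t}\alpha=\sum_{k>0}o_ke^{-\lambda_kt}$ with $1/2\le K|o_k|\le2$.

*Proof.* The case $K=1$ is immediate. Otherwise let $\Gamma^{(k)}$ be $\Gamma$ without row and column $k$, and let $f$ be column $k$ of $\mathsf E$ without its diagonal entry. All entries of $\mathsf E$ have modulus at most $\kappa/K$, so $\|f\|^2\le\kappa^2/K$.

On the disk $|x-i\delta_k|\le\Delta/4$ we have $\|(\Gamma^{(k)}-x)^{-1}\|\le(3\Delta/4-\kappa/2)^{-1}\le2/\Delta$. The continuous map
$$x\mapsto i\delta_k+\mathsf E_{kk}-f^{\mathsf T}(\Gamma^{(k)}-x)^{-1}f$$
therefore sends the disk into itself. Any fixed point $\lambda_k$ is an eigenvalue and obeys the stated bound. The $K$ disks are disjoint, so this accounts for the whole spectrum.

The eigenvector $\psi_k$ has $k$-th entry one. Its other entries form the vector $-(\Gamma^{(k)}-\lambda_k)^{-1}f$, of norm at most $0.1/\sqrt K$. Since $\Gamma^{\mathsf T}=\Gamma$, we have $o_k=(v^{\mathsf T}\psi_k)(\psi_k^{\mathsf T}\alpha)/(\psi_k^{\mathsf T}\psi_k)$. The moduli of these three factors lie in $[0.9,1.1]/\sqrt K$, $[0.6,1.52]/\sqrt K$ and $[0.99,1.01]$. ∎

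Put $g(x)=(1-e^{-x})/x$. Under Lemma 5, the measured signal is
$$q(t)=\mathrm{Re}\sum_{k>0}-i\eta T_{\rm on}\,o_k\,g(\lambda_kT_{\rm on})\,z_k\,e^{-\lambda_kt},\qquad z_k=\sum_{m\ge1}u_me^{-\lambda_k(m-1)T}. \tag{12}$$
The coefficient of each $z_k$ is nonzero.

## S.4 Attaining the Time Floor

**Proof of Theorem 1(b).** The truncations $y(u_1,\dots,u_M,0,\dots)$ converge uniformly to $y$, and their moduli are at most $\omega_y$. We may therefore assume that $y$ is nonzero and has depth $M\le2K$. Write $\omega=\omega_y(2\nu)$ and fix $\epsilon>0$.

*Step 1: a polynomial in the ideal amplitudes.* By Lemma 3, $Z(u)=Z(u')$ implies $|y(u)-y(u')|\le\omega$. By compactness there is $d>0$ such that $\|Z(u)-Z(u')\|\le d$ implies $|y(u)-y(u')|\le\omega+\epsilon$. The continuous function
$$F(z)=\frac\omega2+\min_{u'\in\mathcal K}\Big[y(u')+\frac{2\|y\|_\infty}d\,\|z-Z(u')\|\Big]$$
then satisfies $\|F\circ Z-y\|_\infty\le\omega/2+\epsilon$. By Weierstrass's theorem, at the cost of another $\epsilon$ we may replace $F$ by a real-valued polynomial in $(z,\bar z)$. Let $N\ge2$ bound its degree.

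*Step 2: a device that realizes it.* As in Ref. [1], we use the drive channel to separate the decay rates. Take the comb (10), with $T_{\rm on}=T/2$, $\phi=0$ and $\tau=\vartheta T/(\pi Q)$ for a small $\vartheta>0$. As $Q\to\infty$, the profile tends to $\alpha_k(\vartheta)\propto\cos(\vartheta a_k)$. Lemma 5 gives
$$\lambda_k-i\delta_k\to\frac\gamma{2K}+\frac{\gamma_g}2\alpha_k(\vartheta)^2 .$$
Hence, for small $\vartheta$ and then large $Q$, the nodes $e^{-\lambda_kT}$ are so close to $\xi_k$ that $|F(z)-F(Z)|\le\epsilon$ on $\mathcal K$.

The analytic functions $\cos^2(\vartheta a_k)$, $k>0$, are linearly independent. By avoiding a countable set of $\vartheta$, we make their values linearly independent over $\mathbb Q$.

Consider two words of the same length $n\le N$ that are not permutations of each other. If their net contents differ, Lemma 4 shows that their exponents $\sum_i\lambda_{k_i}$ have different imaginary parts for large $Q$. If their net contents agree, they differ in the total number of occurrences of some pair $\pm k$. The real parts of their exponents then have different limits.

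So for large $Q$, distinct monomials in the expansion of $q(t)^n$ from Eq. (12) carry distinct exponentials. These exponentials are linearly independent on $[0,T_{\rm off}]$, so a continuous weight $W_n$ can have any prescribed integrals against them. This realizes each homogeneous part of $F(z)$, and taking real parts makes the weights real. The total error is at most $\omega/2+3\epsilon$. ∎

**Proof of Corollary 1.** If $2K\ge M$, apply Theorem 1(b) and let $T\to\infty$. If $2K<M$, the real linear map $\zeta$ has a nontrivial kernel among histories supported on the first $M$ lags. Scale a kernel vector $u$ so that $\|u\|_\infty=1$. Then $\zeta(u)=\zeta(0)$, while the two target values differ by at least one. ∎

## S.5 Attaining the Shot and Bandwidth Floors

In this section $C$ denotes constants that depend only on $N$.

**Proof of Theorem 3.**

*Step 1: the device.* Take the comb (10) with $K<p\le2K$. Equation (11) gives the bandwidth bound and $\Delta\ge20\kappa$. Set $\phi=0$, and take $\tau>0$ small enough that $|K\alpha_k^2-1|\le1/(QK^{N-1})$. Put
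$$J=16NQ\beta^N,\qquad T_{\rm on}=h=\frac T{2J}.$$
Then $NBh\le\pi/8$ and $\|\Gamma\|h\le0.4$. Choose $\eta$ so that $\|b\|^2=\mathfrak n$.

Let $\lambda_k^0=\kappa/(2K)+i\delta_k$, so that $e^{-\lambda_k^0T}=\xi_k$. By Lemma 5,
$$\chi:=T\max_k|\lambda_k-\lambda_k^0|\le\frac{3\Lambda^2}{QK^N}\le\frac\Lambda{4K}.$$
Consequently
$$|z_k-Z_k|\le\chi\sum_{m\ge1}me^{-m\Lambda/(4K)}\le\chi\Big(\frac{4K}\Lambda\Big)^2\le\frac{48}Q .$$
Also $r^{-M}\le e^{1/2}$, because $K\ge M\Lambda$. With $\nu'=\nu+80/Q\le3$, Lemma 3 now gives
$$|\tilde u_m(z)-u_m|\le\nu'\quad(-2K<m\le M),\qquad\sum_k|z_k|\le CK^{3/2}. \tag{13}$$

Integrating Eq. (12) over a bin gives
$$s_j=\sum_kc_kz_ke^{-\lambda_kjh},\qquad c_k=-i\eta h\sqrt{\gamma h}\,o_k\,g(\lambda_kh)^2\quad(k>0).$$
The bound on $\|\Gamma\|h$ implies $|g(\lambda_kh)-1|\le0.2$ and $0.8\eta h\le\|b\|\le\eta h$. So every $|c_k|$ is within a constant factor of $c:=\sqrt{\mathfrak n\gamma h}/K$.

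Define $s_j^0=\sum_kc_kz_ke^{-\lambda_k^0jh}$. By Eq. (13),
$$|s_j|,\ |s_j^0|\le CcK^{3/2},\qquad|s_j-s_j^0|\le CcK^{3/2}\chi. \tag{14}$$

*Step 2: removing the degenerate words.* Write $y(u)=y(0)+\sum_{l=1}^ny_l(u,\dots,u)$, where $y_l$ is a symmetric $l$-linear form with coefficients $y_l[\mathbf m]$.

The polynomial $t\mapsto y(tu)$ is bounded by one on $[-1,1]$, so its coefficients are bounded by $C$. By polarization, $|y_l|\le C$ whenever all its arguments lie in $[-1,1]^M$. In particular $\mathrm{Lip}(y)\le C$. Averaging $y_l^2$ over $l$ independent sign vectors gives $\sum_{\mathbf m}y_l[\mathbf m]^2\le C$.

For a word of length $l$, define
$$H(\mathbf k)=\frac1{(2K)^l}\prod_{i<i'}\Big(1-\Big(\frac{\xi_{k_i}\xi_{k_{i'}}}{r^2}\Big)^M\Big)\sum_{\mathbf m}y_l[\mathbf m]\prod_i\xi_{k_i}^{1-m_i}.$$
This function is symmetric. It vanishes on every word that is not reduced, because $\xi_k\xi_{-k}=r^2$. Each factor in the product over $i<i'$ has modulus at most two. Parseval's identity and $r^{-M}\le e^{1/2}$ therefore give
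$$\sum_{\mathbf k}|H(\mathbf k)|^2\le CK^{-l}. \tag{15}$$

Let $G_l=\sum_{\mathbf k}H(\mathbf k)\,z_{k_1}\cdots z_{k_l}$. Expand the product over $i<i'$ as a sum over graphs $\mathcal G$ on $\{1,\dots,l\}$. If $\mathcal G$ has $|\mathcal G|$ edges and vertex degrees $d_i$, then
$$G_l=\sum_{\mathcal G}(-r^{-2M})^{|\mathcal G|}\,y_l\big(\tilde u^{(d_1)},\dots,\tilde u^{(d_l)}\big),\qquad\tilde u^{(d)}=\big(\tilde u_{m-dM}(z)\big)_{m=1}^M .$$
In particular $G_l$ is real.

For $1\le d<N$, the indices $m-dM$ lie in $(-2K,0]$. So Eq. (13) gives $\|\tilde u^{(d)}\|_\infty\le\nu'$. A graph with an edge has at least two vertices of positive degree, and hence contributes at most $C\nu'^2$. The empty graphs, together with $y(0)$, sum to $y(\tilde u^{(0)})$. Expanding this polynomial about $u$ gives
$$\Big|y(0)+\sum_lG_l-y(u)\Big|\le\mathrm{Lip}(y)\,\nu'+C\nu'^2. \tag{16}$$

*Step 3: the weights.* Put $\mu(\mathbf k)=\sum_i\delta_{k_i}$. Then
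$$(s_j^0)^l=e^{-l\kappa jh/(2K)}\sum_{\mathbf k}e^{-i\mu(\mathbf k)jh}\prod_ic_{k_i}z_{k_i}.$$
We look for $w'\in\mathbb C^J$ such that, for every word of length $l$,
$$\sum_jw'_je^{-i\mu(\mathbf k)jh}=\frac{H(\mathbf k)}{c_{k_1}\cdots c_{k_l}}. \tag{17}$$

Words with the same net content have the same frequency, and they impose the same equation. Indeed, if one of them is reduced, the others are its permutations. If none is reduced, every right-hand side is zero.

By Lemma 4, words with different net contents have frequencies at least $(2\pi Q-2\pi N)/T\ge\pi Q/T$ apart. The distinct numbers $\mu h/(2\pi)$ thus lie in $[-1/16,1/16]$ and are separated by at least $Q/(4J)$. By Eq. (5), the Gram matrix of the distinct equations is at least $J(1-4/Q)\ge J/2$. So the system is solvable, and by Eq. (15) its least-norm solution satisfies $\|w'\|^2\le CJ^{-1}(c^2K)^{-l}$.

Set $w_{jl}=e^{l\kappa jh/(2K)}\,\mathrm{Re}\,w'_j$. The exponential factor is at most $e^{N/4}$. Since $s_j^0$ and $G_l$ are real,
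$$\sum_jw_{jl}(s_j^0)^l=G_l,\qquad\sum_jw_{jl}^2\le\frac C{J(c^2K)^l}. \tag{18}$$
The readout is $Y=y(0)+\sum_{j,l}w_{jl}\mathrm{He}_l(I_j)$.

*Step 4: error and cost.* By Cauchy–Schwarz and Eqs. (14) and (18),
$$\sum_j|w_{jl}|\,\big|s_j^l-(s_j^0)^l\big|\le C(c^2K)^{-l/2}(cK^{3/2})^l\chi=CK^l\chi\le\frac{C\Lambda^2}Q .$$
Together with Eq. (16), this proves the error bound.

Since $\mathfrak n\gamma T\le Q$ and $J\ge QK$, Eq. (14) gives $s_j^2\le C\mathfrak n\gamma TK/J\le C$. Each $\mathrm{He}_l(I_j)$ therefore has second moment at most $C$, uniformly in the input. The bins are independent, so
$$V\le C\sum_{j,l}w_{jl}^2\le\frac CJ\sum_{l=1}^n\Big(\frac{JK}{\gamma T\mathfrak n}\Big)^l .$$
The last term is the largest, and $J\le CQK^N$. This proves the cost bound.

For an output of the form (2), replace $s_j$ by $2\sqrt{\gamma h}\,q(jh)$. This removes one factor $g(\lambda_kh)$ from $c_k$ and changes none of the estimates. The functions $q$ are equicontinuous in $t$ as $u$ ranges over $\mathcal K$, so continuous weights approximate the point evaluations to any accuracy. ∎

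**Proof of Corollary 2.** The light leaving the readout port is in a coherent state with amplitude $\sqrt\gamma\,v^*e^{-\Gamma t}\zeta$ (Ref. [1], Sec. S.7). By Eq. (7), for some lag $m\le M$ a unit input at that lag contributes an amplitude of squared norm at most $\mathfrak n/M$ over the window.

Choose $S\ni m$. Set the other inputs in $S$ to one and all remaining inputs to zero, and compare $u_m=2\epsilon$ with $u_m=-2\epsilon$. The two $R$-shot states have squared overlap at least $\exp(-16R\epsilon^2\mathfrak n/M)$. By Chebyshev's inequality, the sign of the estimate identifies each case with probability at least $3/4$. Their trace distance is therefore at least $1/2$, so their squared overlap is at most $3/4$. This gives $16R\epsilon^2\mathfrak n/M\ge1/4$.

For the upper bound, apply Theorem 3 with $K=\lceil M\max\{N,\Lambda\}\rceil$. Take $\Lambda$ and then $Q$ large enough that each linear target $u_m$ has error at most $\epsilon/(2N)$. Its cost is at most $CK/(\gamma T\mathfrak n)\le C(\kappa/\gamma)M/\mathfrak n$. Average each of the $N$ linear readouts to standard deviation $\epsilon/(2N)$, clip the averages to $[-1,1]$, and multiply them. The error of the product is at most the sum of the $N$ errors, so its root-mean-square value is at most $\epsilon$. ∎
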